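# A Short Convergence Analysis for the Modified Orthant-Wise Limited Memory Quasi-Newton Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified Orthant-Wise Limited memory Quasi-Newton (mOWL-QN) method solves convex $\ell_1$-regularized problems by switching between quasi-Newton steps and proximal gradient steps. Gong & Ye (2015a) proved that its iterates have a limit point and that all limit points are global minimizers. Their proof uses eight auxiliary propositions and a separate contradiction argument for each kind of step. We give a short direct proof for the same algorithm under the same assumptions. For small step sizes, both kinds of step supply a subgradient at the trial point through the same formula. The subgradient inequality then bounds the accepted step sizes from below, uniformly over all iterations, and bounds the optimality gap from above. The same estimates give an $O(1/k)$ rate for the objective values.

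## 1. Introduction

Penalizing a smooth loss by the $\ell_1$-norm is a standard way to learn a sparse model (Tibshirani, 1996). Proximal gradient methods (Beck & Teboulle, 2009) solve the resulting problem with cheap iterations. Proximal Newton-type methods (Tseng & Yun, 2009) also use curvature, at the price of a non-smooth subproblem in each iteration. The OWL-QN method of Andrew & Gao (2007) avoids this subproblem by confining an L-BFGS step to one orthant.

The original convergence argument for OWL-QN has gaps (Yu et al., 2010; Gong & Ye, 2015a). Gong & Ye (2015a) therefore changed the line search, added an occasional proximal gradient step, and proved that the resulting mOWL-QN method converges. They left its rate as future work, and carried the design over to non-convex regularizers in Gong & Ye (2015b). Convergence is also known for other orthant-based algorithms, such as those of Keskar et al. (2015) and Wu & Xie (2025). The latter analysis is the closest to ours in technique, and Remark 3 compares the two.

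This paper reproves the main theorem of Gong & Ye (2015a) with much less machinery. Apart from elementary bounds, the proof consists of one sign check and two uses of the subgradient inequality. It needs no directional derivatives, no limits of subgradients and no argument by contradiction. No result of the earlier analysis is assumed.

Section 2 states the algorithm and explains which parts of the existing analysis can be dropped. Section 3 contains the complete proof, and Section 4 concludes.

## 2. mOWL-QN and the Existing Convergence Analysis

The problem is
$$\min_{\mathbf{x}\in\mathbb{R}^n}\{f(\mathbf{x})=l(\mathbf{x})+r(\mathbf{x})\},\qquad r(\mathbf{x})=\lambda\|\mathbf{x}\|_1, \tag{1}$$
where $\lambda>0$ and $l$ is a convex function, bounded below, whose gradient is Lipschitz continuous with constant $L>0$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma$ for the sign function, with $\sigma(0)=0$.

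Recall that $\mathbf{g}\in\partial f(\mathbf{x})$ means
$$f(\mathbf{z})\ge f(\mathbf{x})+\mathbf{g}^T(\mathbf{z}-\mathbf{x})\quad\text{for all }\mathbf{z}, \tag{2}$$
and that $\partial f(\mathbf{x})=\nabla l(\mathbf{x})+\partial r(\mathbf{x})$. A vector $\mathbf{u}$ lies in $\partial r(\mathbf{x})$ exactly when $u_i=\lambda\sigma(x_i)$ for $x_i\ne0$ and $|u_i|\le\lambda$ for $x_i=0$.

### 2.1. Basics of mOWL-QN

Let $\pi(\mathbf{a};\mathbf{b})$ be the vector whose $i$-th entry is $a_i$ if $\sigma(a_i)=\sigma(b_i)$, and $0$ otherwise. At the iterate $\mathbf{x}^k$, the negative pseudo-gradient is $\mathbf{v}^k=-\nabla l(\mathbf{x}^k)-\mathbf{u}^k$, where
$$u_i^k=\begin{cases}\lambda\sigma(x_i^k),&x_i^k\ne0,\\ \text{the point of }[-\lambda,\lambda]\text{ nearest to }-\nabla_i l(\mathbf{x}^k),&x_i^k=0.\end{cases}$$
The working orthant is given by $\xi_i^k=\sigma(x_i^k)$ if $x_i^k\neq0$, and $\xi_i^k=\sigma(v_i^k)$ if $x_i^k=0$. By these definitions,
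$$\mathbf{u}^k\in\partial r(\mathbf{x}^k),\qquad u_i^k=\lambda\xi_i^k\ \text{ whenever }v_i^k\ne0. \tag{3}$$

**Algorithm 1 (mOWL-QN).** Choose $\mathbf{x}^0$, $\beta,\gamma\in(0,1)$ and $\epsilon,\alpha_0>0$. For $k=0,1,\dots$, do the following.

1. Set $\epsilon^k=\min(\|\mathbf{v}^k\|,\epsilon)$ and $\mathcal{I}^k=\{i:0<|x_i^k|\le\epsilon^k,\ x_i^kv_i^k<0\}$.

2. **QN-step**, if $\mathcal{I}^k=\emptyset$. Set $\mathbf{d}^k=H^k\mathbf{v}^k$ and $\mathbf{p}^k=\pi(\mathbf{d}^k;\mathbf{v}^k)$. The trial point is $\mathbf{x}^k(\alpha)=\pi(\mathbf{x}^k+\alpha\mathbf{p}^k;\boldsymbol{\xi}^k)$, and the line search criterion is
$$f(\mathbf{x}^k)-f(\mathbf{x}^k(\alpha))\ge\gamma\alpha(\mathbf{v}^k)^T\mathbf{d}^k. \tag{4}$$

3. **GD-step**, if $\mathcal{I}^k\ne\emptyset$. The trial point is
$$\mathbf{x}^k(\alpha)=\arg\min_{\mathbf{z}}\Big\{\nabla l(\mathbf{x}^k)^T(\mathbf{z}-\mathbf{x}^k)+\frac{1}{2\alpha}\|\mathbf{z}-\mathbf{x}^k\|^2+r(\mathbf{z})\Big\},$$
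and the line search criterion is
$$f(\mathbf{x}^k)-f(\mathbf{x}^k(\alpha))\ge\frac{\gamma}{2\alpha}\|\mathbf{x}^k(\alpha)-\mathbf{x}^k\|^2. \tag{5}$$

4. Let $\alpha^k$ be the first of $\alpha_0,\alpha_0\beta,\alpha_0\beta^2,\dots$ that meets the criterion, and set $\mathbf{x}^{k+1}=\mathbf{x}^k(\alpha^k)$.

Here $H^k$ is the L-BFGS matrix, with the safeguards under which Gong & Ye (2015a, Supplement B) prove their theorem. Fix a memory length $m$ and constants $h,\delta,\nu>0$. Start from a symmetric positive definite matrix of norm at most $h$, which may depend on $k$. Apply at most $m$ updates
$$H\mapsto V^THV+\frac{\mathbf{s}\mathbf{s}^T}{\mathbf{s}^T\mathbf{y}},\qquad V=I-\frac{\mathbf{y}\mathbf{s}^T}{\mathbf{s}^T\mathbf{y}}, \tag{6}$$
using pairs $\mathbf{s}=\mathbf{x}^{j+1}-\mathbf{x}^j$, $\mathbf{y}=\nabla l(\mathbf{x}^{j+1})-\nabla l(\mathbf{x}^j)$ with $j<k$ and $\mathbf{s}^T\mathbf{y}\ge\delta$. Then add $\nu I$ to obtain $H^k$.

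### 2.2. Avoidable Steps in the Existing Convergence Analysis

Four parts of the proof of Gong & Ye (2015a) turn out to be unnecessary. Proposition numbers in this subsection refer to their paper.

First, they estimate trial points that are altered by the orthant projection (Propositions 2 and 4). We estimate only short steps, on which the projection does nothing. If a longer step is accepted, the criterion itself certifies its progress.

Second, they analyze the QN line search twice. Its termination is proved with directional derivatives (Propositions 5, 8 and 9), and its step sizes are later bounded below along a subsequence with a non-optimal limit. However, the displacement is at most a constant times $\alpha\|\mathbf{v}^k\|$, while the threshold $\epsilon^k$ is at least a constant times $\|\mathbf{v}^k\|$. The factor $\|\mathbf{v}^k\|$ cancels, and the resulting uniform bound serves both purposes.

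Third, they give the QN-step and the GD-step separate descent estimates and separate contradiction arguments. One estimate covers both steps.

Fourth, they pass to the limit in the pseudo-gradient, whose discontinuity requires a further case analysis (Proposition 3). We bound the optimality gap at every iteration, so continuity of $f$ is enough.

## 3. Convergence Analysis for mOWL-QN

### 3.1. Elementary Bounds

We begin by fixing the constants. The following proposition applies to every iterate that is generated, so it does not presuppose that the line searches terminate.

**Proposition 1** *Problem (1) has a minimizer $\mathbf{x}^*$. There are constants $D,G>0$ and $M\ge1$, independent of $k$, such that*
$$\|\mathbf{x}^k-\mathbf{x}^*\|\le D,\qquad\|\mathbf{v}^k\|\le G,\qquad\nu I\preceq H^k\preceq MI.$$

**Proof** The update (6) preserves symmetry and positive semidefiniteness, so $H^k\succeq\nu I$. Hence neither (4) nor (5) allows $f$ to increase, and the iterates lie in $\Omega=\{\mathbf{x}:f(\mathbf{x})\le f(\mathbf{x}^0)\}$. This set is closed, and $\lambda\|\mathbf{x}\|_1\le f(\mathbf{x}^0)-\inf l$ on it. It is therefore compact and contains a minimizer $\mathbf{x}^*$. Let $D>0$ bound its diameter, and take $G=\max_\Omega\|\nabla l\|+\lambda\sqrt n$.

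Each pair in (6) has $\|\mathbf{s}\|\le D$ and $\|\mathbf{y}\|\le LD$. One update thus turns a matrix of norm $t$ into one of norm at most $(1+LD^2/\delta)^2t+D^2/\delta$. Iterating this bound $m$ times from $t=h$ and adding $\nu+1$ gives $M$. ∎

From now on, let
$$\tau=\frac1M\min\Big\{1,\ \frac{\epsilon}{G},\ \frac{1-\gamma}{L}\Big\}.$$

### 3.2. Convergence Proof of mOWL-QN

Fix an iteration and drop the superscript $k$, except on $\epsilon^k$. To treat the two steps together, set
$$\mathbf{w}=\mathbf{v}\ \ \text{(QN-step)},\qquad\quad\mathbf{w}=\mathbf{p}=\frac{\mathbf{x}(\alpha)-\mathbf{x}}{\alpha}\ \ \text{(GD-step)}.$$
The key fact is that a single formula gives a subgradient at the trial point.

**Proposition 2** *In a GD-step with any $\alpha>0$, and in a QN-step with $0<\alpha\le\tau$,*
$$\mathbf{x}(\alpha)=\mathbf{x}+\alpha\mathbf{p}\qquad\text{and}\qquad\mathbf{g}:=\nabla l(\mathbf{x}(\alpha))-\nabla l(\mathbf{x})-\mathbf{w}\in\partial f(\mathbf{x}(\alpha)).$$

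**Proof** In a GD-step, the optimality condition for $\mathbf{x}(\alpha)$ reads $-\nabla l(\mathbf{x})-\mathbf{w}\in\partial r(\mathbf{x}(\alpha))$, which is the claim.

In a QN-step, $\mathbf{g}=\nabla l(\mathbf{x}(\alpha))+\mathbf{u}$, so we must check that $\mathbf{u}\in\partial r(\mathbf{x})$ also lies in $\partial r(\mathbf{x}(\alpha))$. Coordinates with $p_i=0$ do not move. If $p_i\ne0$, then $\sigma(p_i)=\sigma(v_i)\neq0$, and there are two possibilities.

- If $x_iv_i\ge0$, then $\sigma(p_i)=\xi_i$, so the coordinate moves away from zero.
- If $x_iv_i<0$, then $\mathcal{I}=\emptyset$ and the choice of $\tau$ give $|x_i|>\epsilon^k\ge\tau M\|\mathbf{v}\|\ge\alpha\|\mathbf{d}\|\ge\alpha|p_i|$, so the coordinate does not reach zero.

Either way, $\sigma(x_i+\alpha p_i)=\xi_i$. Hence $x_i(\alpha)=x_i+\alpha p_i$, and $u_i=\lambda\xi_i=\lambda\sigma(x_i(\alpha))$ by (3). ∎

The first use of the subgradient inequality settles both line searches.

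**Proposition 3** *At every iteration, every $\alpha\in(0,\tau]$ meets the line search criterion. Hence the line search terminates, with $\alpha^k\ge a:=\beta\min(\alpha_0,\tau)$.*

**Proof** In a QN-step, $\mathbf{p}$ arises from $\mathbf{d}$ by zeroing the entries with $d_iv_i\le0$. Together with $H^2\preceq MH$, this gives
$$\|\mathbf{p}\|^2\le\|\mathbf{d}\|^2\le M\mathbf{v}^T\mathbf{d}\le M\mathbf{v}^T\mathbf{p}.$$
So $\|\mathbf{p}\|^2\le M\mathbf{w}^T\mathbf{p}$, which also holds in a GD-step because $\mathbf{w}=\mathbf{p}$ and $M\ge1$. By Proposition 2, inequality (2) at $\mathbf{x}(\alpha)$, and the Lipschitz bound,
$$f(\mathbf{x})-f(\mathbf{x}(\alpha))\ \ge\ -\alpha\mathbf{g}^T\mathbf{p}\ \ge\ \alpha\mathbf{w}^T\mathbf{p}-\alpha^2L\|\mathbf{p}\|^2\ \ge\ \alpha(1-\alpha LM)\mathbf{w}^T\mathbf{p}\ \ge\ \gamma\alpha\mathbf{w}^T\mathbf{p}.$$
In a QN-step the last term is at least $\gamma\alpha\mathbf{v}^T\mathbf{d}$, which gives (4). In a GD-step it equals $\gamma\|\mathbf{x}(\alpha)-\mathbf{x}\|^2/\alpha$, which gives (5). Finally, either $\alpha^k=\alpha_0$, or $\alpha^k/\beta$ was rejected and so exceeds $\tau$. ∎

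The second use of the subgradient inequality proves the theorem.

**Theorem 1** (Gong & Ye, 2015a) *The mOWL-QN iterates $\{\mathbf{x}^k\}$ have a limit point, and each of their limit points is a global minimizer of problem (1).*

**Proof** Let $\Delta_k=f(\mathbf{x}^k)-f(\mathbf{x}^*)$, and let $\mathbf{w}^k$ be the vector $\mathbf{w}$ at the accepted step size $\alpha^k$. The criteria (4) and (5), with $\alpha^k\ge a$ and $H^k\succeq\nu I$, give
$$\Delta_k-\Delta_{k+1}\ge c\|\mathbf{w}^k\|^2,\qquad c=\gamma a\min(\nu,1/2). \tag{7}$$

By (2) with $\mathbf{z}=\mathbf{x}^*$, we have $\Delta_j\le D\|\mathbf{g}\|$ for every $\mathbf{g}\in\partial f(\mathbf{x}^j)$. In a QN-step, $-\mathbf{w}^k\in\partial f(\mathbf{x}^k)$ by (3), and $\Delta_{k+1}\le\Delta_k$. In a GD-step, Proposition 2 gives a subgradient at $\mathbf{x}^{k+1}$ of norm at most $(1+\alpha_0L)\|\mathbf{w}^k\|$. In both cases,
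$$\Delta_{k+1}\le(1+\alpha_0L)D\|\mathbf{w}^k\|. \tag{8}$$

Summing (7) shows that $\mathbf{w}^k\to\mathbf{0}$, so (8) gives $f(\mathbf{x}^k)\to f(\mathbf{x}^*)$. The iterates are bounded and thus have a limit point. By continuity, $f$ equals $f(\mathbf{x}^*)$ at every limit point. ∎

**Remark 1** The proof also gives a rate. With $C=(1+\alpha_0L)^2D^2/c$, inequalities (7) and (8) yield $\Delta_k\ge\Delta_{k+1}+\Delta_{k+1}^2/C$. As long as $\Delta_{k+1}>0$, it follows that
$$\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac1{C+\Delta_{k+1}}\ge\frac1{C+\Delta_0}.$$
Summing gives
$$f(\mathbf{x}^k)-f(\mathbf{x}^*)\le\frac{C+\Delta_0}{k}\qquad\text{for all }k\ge1.$$
This type of recursion is classical for gradient descent (Nesterov, 2004), and Karimi & Vavasis (2014) use it for a proximal quasi-Newton method. We know of no earlier rate for mOWL-QN.

**Remark 2** L-BFGS enters only through Proposition 1, so the results hold for any symmetric matrices with $\nu I\preceq H^k\preceq MI$. The customary initial matrix $\mu I$, with $\mu=\mathbf{s}^T\mathbf{y}/\|\mathbf{y}\|^2$ taken from a stored pair, is covered automatically, because $0<\mu\le\|\mathbf{s}\|^2/\mathbf{s}^T\mathbf{y}\le D^2/\delta$.

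**Remark 3** Several ingredients come from earlier work. The bounds in Proposition 1, the inequalities relating $\mathbf{p}$ to $\mathbf{d}$, and the observation that $\mathcal{I}^k=\emptyset$ makes the projection inactive on short steps appear in Gong & Ye (2015a). Thresholds like $\epsilon^k$ go back to Bertsekas (1982). Reading a subgradient off a proximal step is standard (Beck & Teboulle, 2009), as is pairing sufficient decrease with a subgradient bound (Attouch et al., 2013).

For a different algorithm, Wu & Xie (2025, proof of Lemma 4.1) already use one subgradient of the regularizer at the trial point to handle proximal and orthant-projected coordinates together. Their global convergence theorem allows non-convex losses. Its step size bound degenerates near stationary points, and its proof argues by contradiction along a subsequence, using a monotonicity theorem for the proximal residual. The simplification here comes from combining a common subgradient formula with a step size bound that does not depend on $k$.

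## 4. Conclusions

The convergence of mOWL-QN follows from two estimates that hold at every iteration: the objective decreases by at least a multiple of $\|\mathbf{w}^k\|^2$, and the remaining gap is at most a multiple of $\|\mathbf{w}^k\|$. They give the full theorem of Gong & Ye (2015a), together with an $O(1/k)$ rate.

The switching rule is used in just one place, the second case of Proposition 2. That case has no counterpart for unmodified OWL-QN, about which we make no claim. It would also be useful to improve the constant in the rate, which inherits a crude bound on the L-BFGS matrices.

## References

Andrew, G. and Gao, J. Scalable training of $\ell_1$-regularized log-linear models. In *ICML*, pp. 33–40, 2007.

Attouch, H., Bolte, J., and Svaiter, B. F. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. *Mathematical Programming*, 137:91–129, 2013.

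Beck, A. and Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

Bertsekas, D. P. Projected Newton methods for optimization problems with simple constraints. *SIAM Journal on Control and Optimization*, 20(2):221–246, 1982.

Gong, P. and Ye, J. A modified orthant-wise limited memory quasi-Newton method with convergence analysis. In *ICML*, PMLR 37:276–284, 2015a.

Gong, P. and Ye, J. HONOR: Hybrid optimization for non-convex regularized problems. In *NIPS*, pp. 415–423, 2015b.

Karimi, S. and Vavasis, S. IMRO: a proximal quasi-Newton method for solving $l_1$-regularized least square problem. arXiv:1401.4220, 2014.

Keskar, N. S., Nocedal, J., Öztoprak, F., and Wächter, A. A second-order method for convex $\ell_1$-regularized optimization with active set prediction. arXiv:1505.04315, 2015.

Nesterov, Y. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

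Tibshirani, R. Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B*, 58(1):267–288, 1996.

Tseng, P. and Yun, S. A coordinate gradient descent method for nonsmooth separable minimization. *Mathematical Programming*, 117:387–423, 2009.

Wu, H. and Xie, Y. On the resolution of $\ell_1$-norm minimization via a two-metric adaptive projection method. arXiv:2504.12260, 2025.

Yu, J., Vishwanathan, S. V. N., Günter, S., and Schraudolph, N. N. A quasi-Newton approach to nonsmooth convex optimization problems in machine learning. *Journal of Machine Learning Research*, 11:1145–1200, 2010.
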